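# A SHORT PROOF OF THE CHENG–LIN TWO-FUNCTION MINIMAX THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Lin proved a minimax inequality for two real functions $f\le g$ on $X\times Y$ that are upper semicontinuous on the compact space $X$ and satisfy mixed upward-downward conditions. A short self-contained proof is given under the same hypotheses. It rests on one elementary lemma and on a nearly extremal pair of disjoint level sets. The argument also shows that equality holds and that the semicontinuity of $g$ can be dropped.

*Mathematics Subject Classification*: Primary 49K35; Secondary 52A30.
*Key words and phrases*: Two-function minimax theorem, upward-downward conditions, level sets.

---

Fix a nonempty compact topological space $X$, a nonempty set $Y$, and functions $f,g:X\times Y\to\mathbb R$. Our standing assumptions are that $f\le g$ and that all the functions $f(\cdot,y)$ and $g(\cdot,y)$ are upper semicontinuous (usc). We are concerned with the inequality

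$$\inf_{y\in Y}\sup_{x\in X}f(x,y)\le\sup_{x\in X}\inf_{y\in Y}g(x,y).\tag{$*$}$$

For $r\in\mathbb R$ and $A\subset Y$, put

$$X_g^r(A)=\{x\in X: g(x,y)\ge r\text{ for all }y\in A\},$$

so that $X_g^r(\emptyset)=X$, and define $X_f^r(A)$ in the same way. These sets are closed. We use freely the fact that a usc function attains its maximum on every nonempty closed subset of $X$.

For a single function, Lin and Quan [4] obtained the minimax equality from conditions involving the means

$$M_t(a,b)=t\max\{a,b\}+(1-t)\min\{a,b\}.$$

Simons then showed that a uniform gain over the minimum, together with a uniform loss against the maximum, is enough.

**Theorem A** [6]. *Assume that to each $\epsilon>0$ there corresponds $\delta>0$ with the following properties.*

(A1) *Each pair $x_1,x_2\in X$ admits $x_0\in X$ with $f(x_0,\cdot)\ge\min\{f(x_1,\cdot),f(x_2,\cdot)\}$ on $Y$, the two sides differing by at least $\delta$ wherever $|f(x_1,\cdot)-f(x_2,\cdot)|\ge\epsilon$.*

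(A2) *Each pair $y_1,y_2\in Y$ admits $y_0\in Y$ with $f(\cdot,y_0)\le\max\{f(\cdot,y_1),f(\cdot,y_2)\}$ on $X$, the two sides differing by at least $\delta$ wherever $|f(\cdot,y_1)-f(\cdot,y_2)|\ge\epsilon$.*

*Then $\inf_Y\sup_X f=\sup_X\inf_Y f$.*

A second extension of [4] keeps the means but mixes the values of two functions.

**Theorem B** [5]. *Assume that some $s,t\in(0,1)$ have the following properties.*

(B1) *Each pair $x_1,x_2\in X$ admits $x_0\in X$ with $f(x_0,\cdot)\ge M_s(f(x_1,\cdot),g(x_2,\cdot))$ on $Y$.*

(B2) *Each pair $y_1,y_2\in Y$ admits $y_0\in Y$ with $g(\cdot,y_0)\le M_t(f(\cdot,y_1),g(\cdot,y_2))$ on $X$.*

*Then $(*)$ holds.*

In answer to a question of Forgó and Joó [2], Cheng and Lin found the following common generalization of Theorems A and B. The purpose of this note is to prove it more simply.

**Theorem** [1]. *In addition to the standing assumptions, let the following conditions hold.*

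(i) *Given $x_1,x_2\in X$ and a finite set $A\subset Y$, some $x_0\in X$ satisfies*

$$f(x_0,y)\ge\min\{f(x_1,y),g(x_2,y)\}\qquad(y\in A),$$

*with strict inequality at each $y\in A$ where $f(x_1,y)\ne g(x_2,y)$.*

(ii) *To each $\epsilon>0$ there corresponds $\delta>0$ such that, given $y_1,y_2\in Y$, some $y_0\in Y$ satisfies*

$$g(x,y_0)\le\max\{f(x,y_1),g(x,y_2)\}\qquad(x\in X),$$

*the two sides differing by at least $\delta$ at each $x$ where $|f(x,y_1)-g(x,y_2)|\ge\epsilon$.*

*Then $(*)$ holds.*

The only earlier proof known to us is the one in [1], which follows the level sets of $f$ and of $g$ side by side. The next lemma lets us work with those of $g$ alone. No cited result is used in the proofs, and the ideas taken from earlier work are credited in Remark 3.

**Lemma.** *Assume* (i). *Given $u\in X$ and a finite set $A\subset Y$, some $x_1\in X$ satisfies $f(x_1,y)\ge g(u,y)$ for all $y\in A$.*

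*Proof.* Let $x_1$ maximize the usc function

$$S(x)=\sum_{y\in A}\min\{f(x,y),g(u,y)\},$$

and let $x_0$ be given by (i) for $x_1$, $x_2=u$ and $A$. For $y\in A$, both $f(x_0,y)$ and $g(u,y)$ are at least $\min\{f(x_1,y),g(u,y)\}$, and both are strictly greater if $f(x_1,y)<g(u,y)$. One such $y$ would therefore give $S(x_0)>S(x_1)$, which is impossible. ■

*Proof of Theorem.* Put $v=\inf_{y\in Y}\max_{x\in X}g(x,y)$. The left side of $(*)$ is at most $v$. So we may assume $v>-\infty$, and it suffices to show that $X_g^v(Y)\neq\emptyset$.

Suppose not. By compactness, $X_g^v(E)=\emptyset$ for some finite $E\subset Y$. Take such an $E$ of least cardinality. By the definition of $v$, it contains two distinct points $a,b$. Put $B=E\setminus\{a,b\}$ and $K=X_g^v(B)$. Every set $B\cup\{y\}$ has fewer elements than $E$, so $K\ne\emptyset$ and

$$\psi(y):=\max_{x\in K}g(x,y)\ge v\qquad(y\in Y).\tag{1}$$

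Since $X_g^v(E)=\emptyset$, we can fix $r$ with $\max_{x\in K}\min\{g(x,a),g(x,b)\}<r<v$. Write

$$L(y)=\{x\in K:g(x,y)\ge r\}.$$

Call a pair $(y,z)$ *separated* if $L(y)\cap L(z)=\emptyset$, and let $m$ be the infimum of $\psi(y)+\psi(z)$ over all separated pairs. It is finite, because $(a,b)$ is separated and (1) holds. Take $\delta$ from (ii) for $\epsilon=v-r$, and choose a separated pair $(y_1,y_2)$ with

$$\psi(y_1)+\psi(y_2)<m+\delta.\tag{2}$$

Let $y_0$ be given by (ii) for this pair. As $f\le g$, the set $L(y_0)$ is the disjoint union of the closed sets

$$C_1=L(y_0)\cap L(y_1),\qquad C_2=L(y_0)\cap L(y_2).$$

*Both sets are nonempty.* Take $x\in K$ with $g(x,y_0)=\psi(y_0)\ge v$. By (ii), the larger of $f(x,y_1)$ and $g(x,y_2)$ is at least $v$. Let it be the one involving $y_i$, and let $j$ be the other index. Then $x\in C_i$. Hence $x\notin L(y_j)$, so the smaller of the two numbers is less than $r$. They differ by more than $\epsilon$, and (ii) gives

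$$\psi(y_0)=g(x,y_0)\le g(x,y_i)-\delta\le\psi(y_i)-\delta .$$

By (2), $\psi(y_0)+\psi(y_j)<m$. Thus $(y_0,y_j)$ is not separated, that is, $C_j\neq\emptyset$ as well.

*Some point of $L(y_0)$ lies in neither set.* Let $u$ maximize $g(\cdot,y_2)$ on $C_1$, and let $x_2$ maximize $g(\cdot,y_1)$ on $C_2$. Put $A=B\cup\{y_0,y_1,y_2\}$. The Lemma gives $x_1$ with $f(x_1,\cdot)\ge g(u,\cdot)$ on $A$. In particular $x_1\in C_1$, since $g\ge f$. Let $x_0$ be given by (i) for $x_1,x_2$ and $A$. Then

$$g(x_0,y)\ge f(x_0,y)\ge\min\{g(u,y),g(x_2,y)\}\qquad(y\in A),$$

so $x_0\in L(y_0)$. Moreover $f(x_1,y_2)<r\le g(x_2,y_2)$ and $g(x_2,y_1)<r\le f(x_1,y_1)$. The inequality in (i) is therefore strict at both $y_2$ and $y_1$, and

$$g(x_0,y_2)>f(x_1,y_2)\ge g(u,y_2),\qquad g(x_0,y_1)>g(x_2,y_1).$$

By the choice of $u$ and $x_2$, the point $x_0$ belongs to neither $C_1$ nor $C_2$. This contradicts $L(y_0)=C_1\cup C_2$. ■

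**Remark** 1) Under the hypotheses of the Theorem,

$$\sup_X\inf_Y f=\inf_Y\sup_X f=\sup_X\inf_Y g=\inf_Y\sup_X g .$$

Indeed, all four numbers lie between $\sup_X\inf_Y f$ and $v$, so we may assume that $v$ is finite. We have shown that $X_g^v(Y)\ne\emptyset$. By the Lemma, $X_f^v(A)\neq\emptyset$ for every finite $A$. Compactness then gives $X_f^v(Y)\ne\emptyset$, whence $\sup_X\inf_Y f\ge v$. The equality of the last three numbers was noted in [1].

2) The Theorem and Remark 1 remain true when only the functions $f(\cdot,y)$ are assumed usc. The Lemma does not use the semicontinuity of $g$, and the proof of the Theorem uses it for two purposes.

The first is to find $E$. If $X_g^v(Y)=\emptyset$, then $X_f^v(Y)=\emptyset$. So $X_f^v(E)=\emptyset$ for some finite $E$, and the Lemma gives $X_g^v(E)=\emptyset$.

The second is to attain maxima. Each of them is the maximum of $\min_{y\in P}g(\cdot,y)$, with $P$ a set of one or two points, over a nonempty set $D$ defined by finitely many inequalities $g(x,y)\ge c_y$. Let $D'\subset D$ be the closed set defined by the same inequalities for $f$. By the Lemma, each $u\in D$ admits $x\in D'$ with $\min_P f(x,\cdot)\ge\min_P g(u,\cdot)$. Hence $D'\neq\emptyset$, and a maximizer of $\min_{y\in P}f(\cdot,y)$ on $D'$ also maximizes $\min_{y\in P}g(\cdot,y)$ on $D$.

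3) Reducing a minimax theorem to two level sets and then arguing by connectedness is a classical method; see Terkelsen [9], Joó [3] and Simons [8]. In [8], Kindler is credited with observing that algebraic conditions force a form of connectedness. Two steps above are adapted from the proof of the Lemma in [1]. One is the lowering of a maximum by $\delta$, which is used there together with a technique of Simons [7]. The other is the final use of two maximizers. The case of our Lemma in which $A$ is a single point is Proposition 3 of [1].

The saving over [1] comes from three changes.

- The Lemma treats a whole finite set at once and is applied only once. It replaces Propositions 2 and 3 of [1] and removes the level sets of $f$ from the proof.
- The sum in (2) is nearly minimized over all separated pairs. This replaces the two selections of nested level sets by Proposition 1 of [1], which is stated there without proof. It also merges the two different cases in the proof of formula (8) of [1].
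- The least set $E$ is chosen at the exact level $v$, which gives (1) immediately. No separate two-set lemma is needed, and the hypotheses never have to be verified for restrictions of $f$ and $g$.
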